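\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\Vert #1 \Vert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{How Many Integrators Replace Flatness? Approximate Linearization and Safe Multirate Control of Analytic Systems}
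\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multirate controllers with a linear planner can be designed constructively when the plant is differentially flat. We ask how many controller states it takes to make a non-flat plant linear up to an error $\eps$. The plant is analytic and control-affine, with $n$ states and $m$ inputs, and the error is measured on a fixed neighborhood of an equilibrium with controllable linearization. For generic plants with $n\ge 4m-1$, the least number of states is asymptotically between $n-4m+2$ and $n-3/2$ times $\log_2\log(1/\eps)$. With one input, the factor is exactly $n-2$. The upper bound is constructive. The lower bound holds for all smooth designs that meet a mild conditioning requirement. The construction also applies on any compact part of the nonsingular domain of an analytic flat model, if the plant is close enough to that model. Combined with linear model predictive control, it gives recursive feasibility and safety from every feasible initial state, with a tracking bound that does not deteriorate as states are added.
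\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{S}{afety} constraints are much easier to enforce in real time when the planner can use a linear model. Few plants are linear in any coordinates, and whatever the model leaves out must be absorbed by a safety margin. A designer therefore needs to know how accurate a linear model can be made by feedback, and at what cost.

Multirate controllers divide the work between a slow planner and a fast tracker~\cite{fastrack,rosolia,csomay}. Agrawal, Parwana, Cosner, Rosolia, Ames and Panagou~\cite{agrawal} made both layers constructive for differentially flat systems~\cite{flmr}. A dynamic extension with $q$ states makes the plant linear, a Model Predictive Controller (MPC) plans in the linear coordinates, and a feedback confines the error to a tube. Flatness, however, is exceptional. With one input it amounts to static feedback linearizability~\cite{clm}, and it fails for generic underactuated systems that are nonlinear in the input~\cite{sluis,rouchon}. The tracker of~\cite{agrawal} suggests a way around this. It tolerates \emph{unmatched} disturbances, so it can also absorb an error $\eps$ in the linearization. The question is then how $q$, which sets the size of the MPC problem, must grow as $\eps\to0$.

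Approximate linearization has a long history. Static feedback leaves an error that is governed by the failure of involutivity~\cite{krener,hauser,vrabel}. Kang and Krener~\cite{kangkrener} removed the quadratic terms at an equilibrium by dynamic feedback, and Kang~\cite{kang} treated higher degrees. These dynamic results concern the order of vanishing at a point, rather than the error on a fixed set. Closest to our construction is the work of Ollivier~\cite{ollivier}, who refines the flat parametrization of a simplified aircraft by an iteration that uses more derivatives at each pass, and studies it numerically. In the other direction, the ruled manifold criterion~\cite{sluis,rouchon} is qualitative, and every control-affine system satisfies it.

In this work, we show that doubling the number of correct digits costs about $n$ integrators. For a generic analytic control-affine plant with $n\ge4m-1$, near an equilibrium, the smallest well-conditioned extension satisfies
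\begin{equation*}
n-4m+2-o(1)\le\frac{q}{\log_2\log(1/\eps)}\le n-\tfrac32+o(1).
\end{equation*}
For $m=1$ the ratio tends to $n-2$. This includes the ball and beam and the cart-pendulum. An upper bound of the same order holds at every equilibrium with controllable linearization, and on large domains for small analytic perturbations of flat models. We then carry the guarantees of~\cite{agrawal} over to these plants.

The proofs use three classical tools: Newton's method with a differential right inverse~\cite{gromov}, the infinitesimal Brunovsk\'y form~\cite{amp}, and Goh's transformation~\cite{goh}. Two steps are new. The first is a normalization that forces the dependence on high derivatives to decay at a known, doubly exponential rate. The second is the choice of a test frequency at which any faster decay leads to a contradiction.

\section{PRELIMINARIES}

We write $|\cdot|$ for the maximum norm and $\ell=\log(1/\eps)$. The letter $C$ denotes constants that are independent of $\eps$ and may change from line to line. The Lie bracket is $[a,b]=b_xa-a_xb$, and $\nabla_a$ is the derivative with respect to $x$ in the direction $a$.

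\subsection{Approximately Flat Systems}

The plant is
\begin{equation}
\dot x=F(x,u)=f(x)+g(x)u,\qquad x\in\R^n,\ u\in\R^m,
\label{eq:plant}
\end{equation}
with $f,g$ real-analytic. The linear model $\dot\xi=A\xi+Bv$ consists of $m$ chains of integrators, of lengths $r_1,\dots,r_m$ with sum $n+q$. Let $w_j^\nu$ stand for the $j$th derivative of the output of chain $\nu$, and put $w_j=(w_j^1,\dots,w_j^m)$. The \emph{flat state} is $\xi=(w_j^\nu)_{j<r_\nu}$ and the \emph{flat input} is $v=(w^\nu_{r_\nu})$. The time derivative along the model is
\begin{equation*}
D=\sum_{j,\nu}w^\nu_{j+1}\,\frac{\partial}{\partial w_j^\nu}.
\end{equation*}

\begin{definition}
\label{def:lin}
An \emph{$\eps$-linearization} on a set $\Kcal$ of pairs $(\xi,v)$ consists of smooth maps $X(\xi)\in\R^n$, $Y(\xi)\in\R^q$ and $U(\xi,v)\in\R^m$ on a neighborhood of $\Kcal$, such that $(X,Y)$ is a diffeomorphism onto its image and the \emph{residual}
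\begin{equation}
E=DX-F(X,U)
\label{eq:residual}
\end{equation}
satisfies $|E|\le\eps$.
\end{definition}

Let $\Xi$ be the inverse of $(X,Y)$. Apply the dynamic feedback
\begin{equation}
\dot y=DY(\xi,v),\quad u=U(\xi,v),\quad \xi=\Xi(x,y)
\label{eq:feedback}
\end{equation}
to the disturbed plant $\dot x=F(x,u)+d(t)$. The result is
\begin{equation}
\dot\xi=A\xi+Bv+\frac{\partial\Xi}{\partial x}\,(d-E).
\label{eq:closed}
\end{equation}
For $\eps=0$ this is the structure used in~\cite{agrawal}. Conversely, if any dynamic feedback and diffeomorphism bring \eqref{eq:plant} to the form $\dot\xi=A\xi+Bv+\tilde d$, then \eqref{eq:residual} holds with $E=-X_\xi\tilde d$.

A small residual means nothing if it comes from shrinking the domain or disconnecting an input. The next definition excludes this.

\begin{definition}
\label{def:regular}
A family of $\eps$-linearizations, $\eps\to0$, is \emph{regular} if there are numbers $\kappa=\kappa(\eps)\ge2$ with $\log\kappa\le\ell^{o(1)}$ such that: (I) $\Kcal$ contains the cube $|\xi|,|v|\le1/\kappa$, and $X,U$ vanish at its center; (II) on this cube, the partial derivatives of $X,U$ of each order $s$ are at most $\kappa^{C_s}$, with $C_s$ independent of $\eps$; (III) each chain $\nu$ has a variable with $|\partial X/\partial w_j^\nu(0)|\ge1/\kappa$.
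\end{definition}

\begin{remark}
The definition allows $\kappa$ to grow faster than any power of $\ell$. Our construction has $\kappa$ constant.
\end{remark}

\subsection{The Variational System}

The \emph{jet} of the plant is $(x,u_0,u_1,\dots)$, where $u_j$ stands for the $j$th derivative of $u$. Functions of the jet depend on finitely many entries, and their time derivative is
$d_t=F\cdot\partial_x+\sum_ju_{j+1}\cdot\partial_{u_j}$. A pair $\Phi=(X,U)$ defines the jet $(X,U,DU,\dots)$. We evaluate functions of the jet on it without changing notation. The chain rule then reads
\begin{equation}
D\varphi=d_t\varphi+\varphi_xE.
\label{eq:chain}
\end{equation}

Define $n\times m$ matrices
\begin{equation*}
G_0=g,\qquad G_{j+1}=F_xG_j-d_tG_j.
\end{equation*}
By induction, $G_j$ depends only on $x,u_0,\dots,u_{j-1}$. If $m=1$, then $G_1=[g,f]$, and $G_j$ depends only on $x,u_0,\dots,u_{j-2}$. If $f(0)=0$, then $G_j=f_x(0)^jg(0)$ at the zero jet. For a row vector $\zeta$ that depends on the jet, put $\zeta'=d_t\zeta+\zeta F_x$. Then
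\begin{equation}
d_t(\zeta G_j)=\zeta'G_j-\zeta G_{j+1}.
\label{eq:adjoint}
\end{equation}
For $p,\tilde p\in\R^m$, with $p$, $\tilde p$ and $u$ held constant in the brackets, set
\begin{equation*}
\beta(p,\tilde p)=[gp,g\tilde p],\qquad Q(p)=[gp,[gp,F]].
\end{equation*}
Let $\Gcal_a(p)$ be the span of the columns of $G_0,\dots,G_a$ and of all the vectors $\beta(p,\tilde p)$.

\begin{definition}
\label{def:depth}
A plant with $f(0)=0$ has \emph{depth} $a\ge1$ if the columns of $G_0,\dots,G_a$ are independent at the zero jet, and one of the following holds near that jet.

(D1) For some $c>0$ and all $p\in\R^m$,
\begin{equation}
\operatorname{dist}\big(Q(p),\Gcal_a(p)\big)\ge c|p|^2.
\label{eq:depth}
\end{equation}

(D2) $m=1$, $a=n-2$, and $\Delta=\det[G_0,\dots,G_{n-2},Q(1)]$ is not identically zero.
\end{definition}

\begin{remark}
\label{rem:rank}
Since $\beta(p,p)=0$, we have $\dim\Gcal_a(p)\le m(a+2)-1$. Suppose that, at the zero jet, $\Gcal_a(p)$ and $Q(p)$ span a space of dimension $m(a+2)$ for every unit vector $p$. The same is then true nearby, so the distance in \eqref{eq:depth} is continuous and positive. By compactness, the plant has depth $a$.
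\end{remark}

\begin{example}[Ball and beam: Depth]
\label{ex:ball}
The model of~\cite{hauser} is
\begin{equation*}
\dot x_1=x_2,\ \ \dot x_2=c_1x_1x_4^2-c_2\sin x_3,\ \ \dot x_3=x_4,\ \ \dot x_4=u,
\end{equation*}
with $c_1,c_2>0$. Its linearization at the origin is controllable. We find $G_1=(0,2c_1x_1x_4,1,0)$, $G_2=(2c_1x_1x_4,*,0,0)$ and $Q(1)=(0,2c_1x_1,0,0)$. Thus $\Delta=\pm4c_1^2x_1^2x_4$, and the plant has depth $2$.
\end{example}

\section{CONTROLLER CONSTRUCTION}
\label{sec:construction}

The controller has three parts. The dynamic extension makes the plant linear up to $\eps$. The planner is that of~\cite{agrawal}. The tracker is chosen so that its tube does not widen as the extension grows.

\subsection{Dynamic Extension}

We first treat plants that are close to $m$ chains of the same length. Section~\ref{sec:main} reduces the other cases to this one.

Let $n=mk\ge3$ with $k\ge2$, and let $(A_0,B_0)$ describe $m$ chains of length $k$. Fix a compact set $K\subset\R^n$ and numbers $b>0$, $0<\sigma\le1/4$. Suppose that $f,g$ are holomorphic, and within $\delta$ of $A_0x,B_0$, on the complex $6\sigma$-neighborhood of $K$. Set
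\begin{equation}
k^*=\begin{cases}2k-3,&m=1,\\2k-2,&m\ge2,\end{cases}
\qquad h=\frac{mk^*-1}{2}.
\label{eq:h}
\end{equation}
With the weights $\mu_j=2^j(j!)^2$, the flat domain is
\begin{equation*}
\Kcal=\{(w_0,\dots,w_{k-1})\in K,\ |w_j|\le b\mu_j\text{ for }j\ge k\}.
\end{equation*}
We use the same symbol for its projection to the variables $(\xi,v)$. Let $\Kcal_\rho$ be the set of complex $w$ such that $(w_0,\dots,w_{k-1})$ is within $\rho$ of $K$ and $|w_j|<(b+\rho)\mu_j$ for $j\ge k$. The supremum norm on $\Kcal_\rho$ is $\norm{\cdot}_\rho$.

List the scalar variables as $t_0,t_1,\dots$ in the order $w_0^1,\dots,w_0^m,w_1^1,\dots$, dividing $w_j^\nu$ by $\mu_j$ when $j\ge k$. Write $\partial_I=\partial/\partial t_I$. Then $Dt_I$ is $t_{I+m}$ times a number of size at most $C(1+I)^2$. For a function of $w_0,\dots,w_r$ with $r\ge1$, Cauchy's inequality gives
\begin{equation}
\norm{D\varphi}_{\rho'}\le Cr^3\norm{\varphi}_\rho/(\rho-\rho'),\qquad \rho'<\rho\le4\sigma.
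\label{eq:cauchy}
\end{equation}

The starting point is $\Phi_0=((w_0,\dots,w_{k-1}),w_k)$, whose residual is at most $C\delta$. Write $J\Phi=(X,U,\dots,D^{k_1}U)$. Here $k_1$ is fixed so that the finitely many functions of the jet used in this subsection involve only these entries. For $\delta=0$, the matrix $[G_0,\dots,G_{k-1}]$ is a permutation matrix. For small $\delta$ it is therefore invertible within distance $\sigma$ of $J\Phi_0(\Kcal_{4\sigma})$, and those functions are bounded there. Let $H$ be the last block row of its inverse. Following~\cite{amp}, define the $\R^m$-valued one-forms
\begin{equation*}
\omega_0=H\,\dd x,\qquad \omega_{i+1}=d_t\omega_i,
\end{equation*}
where $d_t$ acts as the Lie derivative.

\begin{lemma}
\label{lem:frame}
The forms $\dd x$ and $\dd u_0$ are combinations of $\omega_0,\dots,\omega_k$. There are bilinear maps $c_{ij}$, depending on the jet, such that
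\begin{equation}
\dd\omega_0(V,\tilde V)=\sum_{i+j\le k^*}c_{ij}\big(\omega_i(V),\omega_j(\tilde V)\big).
\label{eq:structure}
\end{equation}
\end{lemma}

\begin{proof}
Put $H_0=H$ and $H_{i+1}=H_i'$. By \eqref{eq:adjoint} and induction, $H_iG_j$ is zero for $i+j<k-1$ and is the identity for $i+j=k-1$. Since $d_t(\zeta\,\dd x)=\zeta'\dd x+\zeta g\,\dd u_0$, we have $\omega_i=H_i\dd x$ for $i<k$. Also, $\omega_{k+j}$ equals $\dd u_j$ plus a combination of $\dd x,\dd u_0,\dots,\dd u_{j-1}$.

Let $Z_j=G_{k-1-j}\cdot\partial_x$ for $j<k$, and $Z_{k+j}=\partial_{u_j}$. Each $Z_j$ is a block of $m$ vector fields. Then $\omega_i(Z_j)$ is zero for $i<j$ and is the identity for $i=j$. Hence the $\omega_i$ form a coframe, the first claim holds, and the $j$th block of the dual frame is a combination of $Z_j,Z_{j+1},\dots$

It remains to show that $\dd\omega_0(Z_i,Z_j)=0$ when $i+j>k^*$. As $\omega_0(Z_i)$ is constant, it suffices that $[Z_i,Z_j]=0$. This is clear if $i,j\ge k$. If $i<k\le j$, the bracket is $-\partial G_{k-1-i}/\partial u_{j-k}$, which vanishes by the dependence noted after the definition of $G_j$. If $i,j<k$, then $m=1$ and $i=j=k-1$, so the bracket is $[g,g]=0$.
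\end{proof}

The next step squares the residual. It also leaves us free to prescribe one component of the correction.

\begin{lemma}
\label{lem:step}
Let $\Phi$ and an $m$-vector $\gamma$ be holomorphic functions of $w_0,\dots,w_r$ on $\Kcal_\rho$, with $r\ge2$, $\rho\le4\sigma$ and $\norm{J\Phi-J\Phi_0}_\rho\le\sigma/2$. Let $\rho'<\rho$, and put
\begin{equation*}
\eta=\norm{E}_\rho+\norm{\gamma}_\rho,\qquad \Lambda=\big(r/(\rho-\rho')\big)^C.
\end{equation*}
If $\Lambda\eta\le\sigma/2$, there is a function $\Phi^+$ of $w_0,\dots,w_{r+C}$ with
\begin{gather*}
H(X^+-X)=-\gamma,\\
\norm{J\Phi^+-J\Phi}_{\rho'}\le\Lambda\eta,\qquad\norm{E^+}_{\rho'}\le(\Lambda\eta)^2.
\end{gather*}
\end{lemma}

\begin{proof}
Expand $E=\sum_{j<k}G_j\varphi_j$ and $G_k=\sum_{j<k}G_jN_j$. Define
\begin{equation*}
\psi_{k-1}=-\gamma,\qquad\psi_{j-1}=D\psi_j+N_j\gamma+\varphi_j\quad(0\le j<k),
\end{equation*}
and set $X^+=X+\sum_{j=0}^{k-1}G_j\psi_j$ and $U^+=U+\psi_{-1}$. The first claim follows from the definition of $H$, and the second from \eqref{eq:cauchy}. By \eqref{eq:chain},
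\begin{equation*}
(D-F_x)(G_j\psi_j)=G_jD\psi_j-G_{j+1}\psi_j+(\nabla_EG_j)\psi_j.
\end{equation*}
Summing over $j$ gives
\begin{equation*}
(D-F_x)(X^+-X)-g\psi_{-1}=-E+\sum_j(\nabla_EG_j)\psi_j.
\end{equation*}
Thus $E^+$ is the last sum minus the second-order Taylor remainder of $F$. Both are quadratic in $\eta$, and enlarging $C$ gives the third claim.
\end{proof}

\begin{lemma}
\label{lem:extension}
Fix a small enough $\delta>0$. For all small $\eps$ there is an $\eps$-linearization on $\Kcal$ with
\begin{equation}
q\le h\log_2\ell+O(\log\log\ell).
\label{eq:upper}
\end{equation}
The map $Y$ lists the flat states $w_j^\nu$ with $j\ge k$. The pair $\Phi=(X,U)$ is holomorphic, with $\norm{\Phi-\Phi_0}_{2\sigma}\le C\delta$. If $0\in K$ and $f(0)=0$, then $\Phi(0)=0$.
\end{lemma}

\begin{proof}
Put $\theta=\ell^{-C_0}$, where $C_0$ is chosen last. In this proof, $\lesssim$ means $\le$ up to a factor $\ell^C$, where $C$ does not depend on $C_0$.

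\emph{First, we reduce the residual to $\theta$}:
Starting from $\Phi_0$, iterate Lemma~\ref{lem:step} with $\gamma=0$ and radii $(3+2^{-i})\sigma$. For some $C_1\ge2$, the residuals satisfy $\eta_{i+1}\le(C_1^{i+1}\eta_i)^2$. So each of the numbers $C_1^{2i+4}\eta_i$ is at most the square of the previous one, and hence at most $(C\delta)^{2^i}$. The total change of $J\Phi$ is at most $C\delta$, so for small $\delta$ the lemma applies at every step. After $O(\log\log\ell)$ steps we have a pair $\hat\Phi$ with residual at most $\theta$ on $\Kcal_{3\sigma}$. Choose $I_0=O(\log\log\ell)$, $I_0\ge m(k+1)$, such that $J\hat\Phi$ involves only the $t_I$ with $I<I_0$.

\emph{Second, we reduce it to $\eps^2$ under a normalization}:
For any $\Phi$, write
\begin{equation*}
\alpha=H\,\dd X=\sum_IP_I\,\dd t_I.
\end{equation*}
We integrate $\alpha$ along a path that raises the variables $t_{I_0},t_{I_0+1},\dots$ from zero, one at a time:
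\begin{equation*}
\Ical\alpha=\sum_{I\ge I_0}\int_0^{t_I}P_I(t_0,\dots,t_{I-1},s,0,0,\dots)\,\dd s.
\end{equation*}
The aim is to make $\gamma=\Ical\alpha$ small together with $E$. (The condition $\gamma=0$ is an axial gauge.) For $\hat\Phi$ we have $\gamma=0$.

Starting from $\hat\Phi$, apply Lemma~\ref{lem:step} a further $\lceil3\ell\rceil$ times, always with the current $\gamma=\Ical\alpha$. Decrease the radius from $3\sigma$ to $2\sigma$ in equal steps, using half of each step for the lemma and half for Cauchy's inequality. There are $O(\ell)$ variables, so $\Lambda\lesssim1$.

We claim that $\eta$ is at least halved at each step. If this has held so far, then $J\Phi-J\hat\Phi$ and $J\Phi^+-J\hat\Phi$ are $\lesssim\theta$. Hence $\partial_IH$ and $\partial_IX^+$ are $\lesssim\theta$ for $I\ge I_0$. From $H(X^+-X)=-\gamma$ we get the exact identity
\begin{equation*}
\alpha^+=\alpha-\dd\gamma+(H^+-H)\,\dd X^+-(\dd H)(X^+-X).
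\end{equation*}
Now $\Ical(\dd\gamma)=\gamma$, because $\gamma$ vanishes where the path starts. Therefore only the last two terms contribute to $\gamma^+$, and $\gamma^+\lesssim\theta\eta$. Also $E^+\lesssim\eta^2\le\theta\eta$. This proves the claim for large $C_0$. At the end,
\begin{equation*}
\norm{E}_{2\sigma}+\norm{\gamma}_{2\sigma}\le2^{-3\ell}\le\eps^2.
\end{equation*}

\emph{Third, we show that most of the variables hardly matter}:
Every function $\varphi$ below is $\lesssim1$ on $\Kcal_{3\sigma/2}$. For such a function,
\begin{equation}
\norm{\partial_I\varphi}_\sigma+\norm{D\varphi}_\sigma\lesssim\norm{\varphi}_\sigma+\eps^2.
\label{eq:bernstein}
\end{equation}
Indeed, $\Kcal_\sigma$ is a union of polydiscs. On each disc in the variable $t_I$, a Taylor polynomial of degree $O(\ell)$ approximates $\varphi$ and $\partial_I\varphi$ within $\eps^2$. Bernstein's inequality for that polynomial gives \eqref{eq:bernstein}.

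Let $s_I=\eps^2+\max_{I'\ge I}\norm{P_{I'}}_\sigma$. This sequence is nonincreasing, and $s_{I_0}\lesssim\theta$. Let $\alpha_i$ be the pullback of $\omega_i$ by the jet of $\Phi$, so that $\alpha_0=\alpha$. By \eqref{eq:chain}, $\alpha_{i+1}$ differs from $D\alpha_i$ by terms that are linear in $E$ and $\dd E$. By \eqref{eq:bernstein} and induction, the coefficient of $\dd t_I$ in $\alpha_i$ is $\lesssim s_{I-mi}$. Pulling back \eqref{eq:structure}, we obtain for $I'>I$
\begin{equation}
\norm{\partial_IP_{I'}-\partial_{I'}P_I}_\sigma\lesssim\max_{i+j\le k^*}s_{I-mi}\,s_{I+1-mj}.
\label{eq:curl}
\end{equation}

Let $T_I$ be the subspace on which all variables after $t_I$ vanish. For $I\ge I_0$ we have $P_I=\partial_I\gamma$ on $T_I$. Consequently, for $I'>I$ we have $\partial_IP_{I'}=\partial_I\partial_{I'}\gamma$ on $T_{I'}$. Both quantities are $\lesssim\eps^2$. Any value of $P_I$ is a value on $T_I$ plus integrals of $\partial_{I'}P_I$ along segments in the subspaces $T_{I'}$, $I'>I$. With \eqref{eq:curl}, this gives a number $\Lambda=\ell^C$ such that, for $I\ge I_0$,
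\begin{equation}
s_I\le\Lambda\max\Big\{\eps^2,\ \max_{i+j\le k^*}s_{I-mi}\,s_{I+1-mj}\Big\}.
\label{eq:recursion}
\end{equation}

Put $\tau_I=-\log(\Lambda s_I)$ and $\bar\tau=-\log(\Lambda^2\eps^2)\le2\ell$. For large $C_0$ we have $\tau_I\ge1$ when $I\ge I_0$. Let $I_1=I_0+mk^*$. We claim that
\begin{equation*}
I\ge I_0\ \text{ and }\ \tau_I<\bar\tau\quad\Longrightarrow\quad\tau_I\ge2^{(I-I_1)/h}.
\end{equation*}
This is clear for $I\le I_1$. For $I>I_1$, \eqref{eq:recursion} gives $\tau_I\ge\tau_{I'}+\tau_{I''}$ for some $I',I''\ge I_0$ with $I'+I''\ge2I-2h$. Both terms are less than $\tau_I$, so $I',I''<I$. The claim follows by induction and the inequality of arithmetic and geometric means. Therefore $s_I\lesssim\eps^2$ for $I\ge I_1+h\log_2(2\ell)$.

\emph{Finally, we discard those variables}:
Let $\bar I=I_1+mk+\lceil h\log_2(2\ell)\rceil$. By the first claim of Lemma~\ref{lem:frame}, $\partial_I\Phi\lesssim s_{I-mk}\lesssim\eps^2$ for $I\ge\bar I$. Set all these variables to zero in $\Phi$. On $\Kcal_\sigma$ this changes $\Phi$ by $\lesssim\eps^2$, and by \eqref{eq:bernstein} it changes $DX$ by $\lesssim\eps^2$. For small $\eps$ the new residual is at most $\eps$. The first $\bar I$ variables form the flat state, so $q=\bar I-n$ satisfies \eqref{eq:upper}.

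All the steps preserve real values. By Cauchy's inequality, for fixed $Y$ the map $(w_0,\dots,w_{k-1})\mapsto X$ is within $C\delta$ of the identity in $C^1$ on $\Kcal_{3\sigma/2}$. Two points of $\Kcal_\sigma$ with the same image are thus within $C\delta$ of each other, and the mean value theorem shows that they coincide. So $(X,Y)$ is a diffeomorphism onto its image. If $0\in K$ and $f(0)=0$, then $E$, $\gamma$ and all $\psi_j$ vanish at $w=0$ at every step, and hence so does $\Phi$.
\end{proof}

\subsection{High-Level Planning}

Let $\Scal$ be the set of safe states and $\Ucal$ the set of admissible inputs. In flat coordinates the constraints are
\begin{equation*}
\Ccal=\{(\xi,v)\in\Kcal:\ X(\xi)\in\Scal,\ U(\xi,v)\in\Ucal\}.
\end{equation*}
The tube $\Dcal$ and the tracking feedback $\pi_e$ are defined in the next subsection. For a pair $(z,v)$, let $\xi_{\rm ref}(t)$ be the solution of the linear model that starts at $z$ with constant input $v$. Let $\Hcal$ be a compact set of pairs such that
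\begin{equation}
\big(\xi_{\rm ref}(t)+e,\ v+\pi_e(e)\big)\in\Ccal\quad\forall t\in[0,T],\ e\in\Dcal.
\label{eq:H}
\end{equation}
Let $(A_d,B_d)$ be the exact discretization of $(A,B)$ with period $T$, and let $\xi_g$ be the goal. As in~\cite{agrawal,mayne}, at each sampling time the planner solves
\begin{equation}
\begin{aligned}
\min\ &\sum_{i=0}^{N-1}\norm{z_i-\xi_g}_2^2+\norm{v_i}_2^2\\
\text{s.t. }\ &z_{i+1}=A_dz_i+B_dv_i,\quad(z_i,v_i)\in\Hcal,\\
&\xi-z_0\in\Dcal,\quad z_N=\xi_g.
\end{aligned}
\label{eq:mpc}
\end{equation}
The pair $(z_0,v_0)$ generates the reference until the next sample. Problem \eqref{eq:mpc} is a quadratic program if $\Hcal$ is a polytope, and a mixed-integer one if $\Hcal$ is a union of polytopes.

\subsection{Low-Level Tracking}

Each chain is tracked separately. For a chain of length $r$, let $e_0,\dots,e_{r-1}$ be the state errors and $e_r$ the input error. Then
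\begin{equation}
\dot e_j=e_{j+1}+\tilde d_j,\qquad|\tilde d_j|\le d_*,
\label{eq:error}
\end{equation}
where $d_*$ bounds the last term of \eqref{eq:closed}. Let $\Pi_j(s)=\prod_{i=1}^j(1+s/i^2)$, and let $\chi_j$ be obtained from $\Pi_j$ by replacing each power $s^i$ with $e_i$. The linear feedback $\pi_e$ chooses $e_r$ so that $\chi_r=0$. The tube $\Dcal$ is the polytope on which, in every chain,
\begin{equation*}
|\chi_j|\le4d_*\sum_{i=j+1}^ri^{-2},\qquad0\le j<r.
\end{equation*}

\begin{lemma}
\label{lem:tube}
Under $\pi_e$, the set $\Dcal$ is robustly invariant for \eqref{eq:error}. On $\Dcal$ we have $|e_j|\le7d_*\mu_j$ for $0\le j\le r$, whatever the length $r$.
\end{lemma}

\begin{proof}
We have $s\Pi_j=(j+1)^2(\Pi_{j+1}-\Pi_j)$. The coefficients of $\Pi_j$ are positive, and their sum is less than $\sinh(\pi)/\pi<4$. Hence
\begin{equation*}
|\dot\chi_j-(j+1)^2(\chi_{j+1}-\chi_j)|\le4d_*.
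\end{equation*}
Invariance follows by scalar comparison, working downward from $\chi_r=0$. The same polynomial identity shows by induction that $s^j$ is a combination of $\Pi_0,\dots,\Pi_j$ whose coefficients have absolute sum at most $\mu_j$. Since $|\chi_i|\le7d_*$ on $\Dcal$, the bound follows.
\end{proof}

\section{MAIN RESULT}
\label{sec:main}

In the construction above, every $h$ added states double $\log(1/\eps)$, to leading order. We now show that no regular design does much better. This takes one assumption and two lemmas.

\begin{assumption}
\label{as:plant}
The plant is analytic near $0$, with $n>m$, $n\ge3$, $f(0)=0$ and $\operatorname{rank}g(0)=m$. The pair $(f_x(0),g(0))$ is controllable, with largest controllability index $k$.
\end{assumption}

In both lemmas, the plant satisfies Assumption~\ref{as:plant} and has depth $a$, and a regular family is given. We fix one chain, of length $r$, and set the variables of the other chains to zero. This restriction commutes with $D$. From now on $w_0,w_1,\dots$ are the scalar variables of the chosen chain. We enlarge $\kappa$ so that $\kappa\ge\ell$. Let $\partial_j=\partial/\partial w_j$, with $\partial_j=0$ for $j<0$, and put $X_j=\partial_jX$ and $U_j=\partial_jU$. Since $\partial_jD-D\partial_j=\partial_{j-1}$, differentiating \eqref{eq:residual} gives
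\begin{equation}
X_{j-1}=(F_x-D)X_j+gU_j+\partial_jE.
\label{eq:first}
\end{equation}
We also use the Landau--Kolmogorov inequality on an interval of length $l$, in the supremum norm:
\begin{equation}
\norm{\varphi'}\le C_s\big(\norm{\varphi}/l+\norm{\varphi}^{1-1/s}\norm{\varphi^{(s)}}^{1/s}\big),\quad s\ge2.
\label{eq:LK}
\end{equation}

\begin{lemma}
\label{lem:cube}
Suppose that $r\le a\log_2\ell$. For small $\eps$ there is a cube $\Bcal$ of side $\kappa^{-C}$, inside the cube of Definition~\ref{def:regular}, with the following properties. On $\Bcal$, the jet of $\Phi$, up to any order fixed in advance, tends to zero with $\eps$, and \eqref{eq:depth} holds with $c=\kappa^{-C}$. Moreover, $\sup_\Bcal|X_j|\ge1/(2\kappa)$ for some $j$.
\end{lemma}

\begin{proof}
Under (D1), a small cube centered at $0$ will do, by Definition~\ref{def:regular}.

Assume (D2). Let $y_0$ be the Brunovsk\'y output of the linearization at the origin, and $y_1,\dots,y_s$ its derivatives along that linearization. These are linear coordinates on the jets of a fixed order, which we take large enough for $\Delta$. By \eqref{eq:LK}, $|\partial_jE|\le\kappa^C\sqrt\eps$. At $w=0$, every function of the form $D\varphi$ vanishes. So \eqref{eq:first} shows that
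\begin{equation*}
\partial_jy_i(0)=\partial_{j-i}y_0(0)+O(\kappa^C\sqrt\eps).
\end{equation*}
Up to this error, the rows of the differential of $w\mapsto(y_0,\dots,y_s)$ at $0$ are the coefficient vectors of $\phi,z\phi,\dots,z^s\phi$, where $\phi(z)=\sum_j\partial_jy_0(0)z^j$. By condition (III), some coefficient of $\phi$ has modulus at least $\kappa^{-C}$.

Dividing a polynomial of degree at most $r+s$ by a linear factor whose largest coefficient has modulus $1$ enlarges its largest coefficient by at most $r+s+1$. Hence $|\psi\phi|\ge\kappa^{-C}|\psi|$, in the norm of coefficients, for every polynomial $\psi$ of degree at most $s$. The differential therefore has a right inverse of norm at most $\kappa^C$.

Choose a direction in which the lowest homogeneous part of $\Delta$ is nonzero. Lift it by the right inverse and multiply it by $\kappa^{-C'}$, with $C'$ large. At the resulting point, Taylor's formula gives $|\Delta|\ge\kappa^{-C}$, and each $X_j$ is within $1/(2\kappa)$ of $X_j(0)$. A small cube around this point has the required properties.
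\end{proof}

The idea of the next proof is to add a fast oscillation to the plan. The quadratic terms of the plant turn it into a slow drift along $Q$. If $X$ depends too weakly on the high derivatives, nothing can cancel that drift.

\begin{lemma}
\label{lem:lower}
The chain has length $r\ge(a-o(1))\log_2\ell$.
\end{lemma}

\begin{proof}
Suppose that $r\le a'\log_2\ell$ along a sequence $\eps\to0$, where $0<a'<a$. Choose $\lambda$ with $2^{1/a}<\lambda<2^{1/a'}$. Then $\lambda^r\le\ell^{1-2\eta}$ for some $\eta>0$. Norms are suprema over the cube $\Bcal$.

\emph{First, we choose the scales}:
Let $j_*$ minimize $\lambda^{-j}(\ell^\eta-\log\norm{X_j})$ over $0\le j<r$. Put $M=\norm{X_{j_*}}$ and $\theta=M\exp(-\ell^\eta)$. By condition (II) and Lemma~\ref{lem:cube},
\begin{equation*}
\ell^\eta/2\le\log(1/\theta)\le\lambda^r(\ell^\eta+\log2\kappa)\le2\ell^{1-\eta}.
\end{equation*}
Thus $\kappa=\theta^{-o(1)}$, and for every fixed $C$ we eventually have $\eps\le\theta^C$. In this proof, $\varphi\lesssim b$ and $\varphi=O(b)$ both mean $\norm{\varphi}\le\theta^{-o(1)}b$. Note that $\theta\le M\lesssim1$.

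Shift the indices of $\partial_j,X_j,U_j$ so that $j_*=0$. Minimality says that, for all integers $j$,
\begin{equation*}
\norm{X_j}\le s_j:=M\theta^{\lambda^j-1},
\end{equation*}
with equality at $j=0$. The test frequency is $R=\theta^{-\log\lambda}$. We have $\lambda^j-1-j\log\lambda>0$ for $j\ne0$, and
$\lambda^{j+a}-2j\log\lambda\ge2+2\log(\lambda^a/2)>2$ for all $j$. Using $\theta\le M$, we obtain a constant $c_0>0$ such that $R^{-1}\le\theta^{c_0}$ and
\begin{equation}
R^js_j\le M\theta^{c_0}\ \ (j\neq0),\qquad R^{2j}s_{j+a}\le M^2\theta^{c_0}\ \ (\text{all }j).
\label{eq:weights}
\end{equation}
Call a term \emph{negligible} if it is $O(M^2\theta^{c_0})$.

Only boundedly many indices occur below. Each function that appears is a polynomial in $R^{\pm1}$ of bounded degree, with coefficients built from boundedly many derivatives of $\Phi$. Its partial derivatives of any fixed order are therefore $O(\theta^{-C})$, with $C$ independent of the order. Taking $s$ arbitrarily large in \eqref{eq:LK}, we see that \emph{estimates may be differentiated}: if $\varphi\lesssim b$ and $b\ge\theta^C$, then $\partial_j\varphi\lesssim b$ and $D\varphi\lesssim b$. In particular, terms that contain $E$ are smaller than any power of $\theta$, and we omit them. Since $g$ is injective, \eqref{eq:first} gives $U_j\lesssim s_{j-1}$.

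Let $\zeta$ be a row vector, analytic near the zero jet. For $i\ge0$,
\begin{equation}
\zeta G_0=\dots=\zeta G_{i-1}=0\quad\Longrightarrow\quad\zeta X_j\lesssim s_{j+i}.
\label{eq:gain}
\end{equation}
This is trivial for $i=0$. For $i\ge1$, \eqref{eq:first} gives $\zeta X_j=\zeta'X_{j+1}-D(\zeta X_{j+1})$. By \eqref{eq:adjoint}, $\zeta'$ annihilates $G_0,\dots,G_{i-2}$, so \eqref{eq:gain} follows by induction.

\emph{Second, we compute the first variation}:
For a large fixed $L$, let
\begin{equation*}
\partial_\pm=\sum_{|j|\le L}(\pm\ii R)^j\partial_j,\quad X_\pm=\partial_\pm X,\quad U_\pm=\partial_\pm U.
\end{equation*}
By \eqref{eq:weights}, $X_\pm=X_0+O(M\theta^{c_0})$ and $U_\pm\lesssim RM$. We have
\begin{equation*}
\partial_\pm D=(D\pm\ii R)\partial_\pm+(\pm\ii R)^{-L}\partial_{-L-1}-(\pm\ii R)^{L+1}\partial_L.
\end{equation*}
Applied to $X$ or $X_\mp$, the last two terms are $O(R^{-L}+R^{2L+1}s_L)$. For large $L$ this is $O(\theta^2/R)$, which is within all the errors below. Hence
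\begin{equation*}
(D+\ii R-F_x)X_+=gU_++O(M/R).
\end{equation*}
As in Goh's transformation~\cite{goh}, we integrate the input once. Put $p=U_+/(\ii R)-DU_+/(\ii R)^2$. Then $p\lesssim M$ and
\begin{equation}
U_+=(D+\ii R)p+O(M/R).
\label{eq:Uplus}
\end{equation}
The vector $Z=X_+-gp$ is $O(M)$ and satisfies $(D+\ii R-F_x)Z=G_1p+O(M/R)$. This shows first that $Z\lesssim M/R$, and then that
\begin{equation}
X_+=gp+G_1p/(\ii R)+O(M/R^2).
\label{eq:Xplus}
\end{equation}
Write $p=p_1+\ii p_2$ with $p_1,p_2$ real. Since $X_0$ is real,
\begin{equation}
gp_1=X_0+O(M\theta^{c_0}),\qquad p_2\lesssim M\theta^{c_0}.
\label{eq:real}
\end{equation}

\emph{Third, we compute the drift}:
Let $X_{+-}=\partial_+\partial_-X$ and $U_{+-}=\partial_+\partial_-U$. When $\partial_+\partial_-$ is applied to \eqref{eq:residual}, the frequencies $\pm\ii R$ cancel. Up to negligible terms,
\begin{align*}
(D-F_x)X_{+-}={}&gU_{+-}+F_{xx}(X_+,X_-)\\
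&+2\operatorname{Re}\,(\nabla_{X_+}g)U_-.
\end{align*}
Put $\Gamma(p,\tilde p)=(\nabla_{gp}g)\tilde p$, so that $\beta(p,\tilde p)=\Gamma(p,\tilde p)-\Gamma(\tilde p,p)$. By \eqref{eq:Uplus}--\eqref{eq:real}, the last two terms above equal, up to negligible terms,
\begin{align*}
&F_{xx}(gp_1,gp_1)-2(\nabla_{G_1p_1}g)p_1\\
&\qquad+2\Gamma(p_1,Dp_1)-2R\beta(p_1,p_2).
\end{align*}
Expanding the brackets, with $G_1p=[gp,F]$, gives the identity
\begin{align*}
Q(p)={}&F_{xx}(gp,gp)-2(\nabla_{G_1p}g)p\\
&+F_x\Gamma(p,p)-(d_t\Gamma)(p,p).
\end{align*}
Therefore $W=X_{+-}-\Gamma(p_1,p_1)$ satisfies, up to negligible terms,
\begin{equation}
(D-F_x)W=gU_{+-}+\beta(p_1,Dp_1-2Rp_2)+Q(p_1).
\label{eq:drift}
\end{equation}

\emph{Fourth, we show that $\zeta W$ is negligible whenever $\zeta$ annihilates $G_0,\dots,G_{a-1}$}:
The vector $X_{+-}$ is a sum of terms $\partial_iX_j$ with $i\le j$, with coefficients of modulus $R^{i+j}$. For each of them,
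\begin{equation*}
\zeta\,\partial_iX_j=\partial_i(\zeta X_j)-\sum_l(\zeta_{u_l}\,\partial_iD^lU)X_j-(\nabla_{X_i}\zeta)X_j.
\end{equation*}
The first term is $O(s_{j+a})$ by \eqref{eq:gain}. As $R^{i+j}\le R^{2j}$, its contribution is negligible by \eqref{eq:weights}.

Next, $G_0,\dots,G_l$ do not depend on $u_l$. So the derivatives of $\zeta$ with respect to $u_l$ annihilate $G_0,\dots,G_{\min(l,a-1)}$. If $l\ge a-1$, the $l$th term of the sum is again $O(s_{j+a})$. Otherwise it is $O(s_{i-l-1}s_{j+l+1})$, because $\partial_iD^lU\lesssim s_{i-l-1}$. These two indices have sum $i+j$ and are not both zero, so the contribution is negligible by \eqref{eq:weights}.

For the same reason, the last term matters only when $i=j=0$. By \eqref{eq:real} and $\zeta g=0$, it then equals $\zeta\Gamma(p_1,p_1)$ up to a negligible term. This proves the fourth step.

\emph{Finally, we reach a contradiction}:
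Let $\zeta$ run through an analytic basis of the annihilator of $G_0,\dots,G_a$. By \eqref{eq:adjoint}, the fourth step applies to both $\zeta$ and $\zeta'$. Hence $\zeta(D-F_x)W=D(\zeta W)-\zeta'W$ is negligible. By \eqref{eq:drift},
\begin{equation*}
\operatorname{dist}\big(Q(p_1),\Gcal_a(p_1)\big)\lesssim M^2\theta^{c_0}.
\end{equation*}
At a point where $|X_0|=M$, \eqref{eq:real} and Lemma~\ref{lem:cube} bound the left side below by $\kappa^{-C}M^2$. This contradicts $\kappa=\theta^{-o(1)}$.
\end{proof}

\begin{theorem}[Main Result]
\label{thm:main}
Let Assumption~\ref{as:plant} hold. Put $h=n-2$ if $m=1$, and $h=m(k-1)-1/2$ if $m\ge2$.

(i) There is a regular family of $\eps$-linearizations, with $\kappa$ constant and with $X(\Kcal)$ containing a fixed neighborhood of $0$, such that
\begin{equation*}
q\le h\log_2\log(1/\eps)+O(\log\log\log(1/\eps)).
\end{equation*}

(ii) If the plant has depth $a$, every regular family satisfies
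\begin{equation*}
q\ge(ma-o(1))\log_2\log(1/\eps).
\end{equation*}

(iii) Let $n\ge4m-1$. For an open and dense set of second-order Taylor polynomials of $(f,g)$ at $0$, we have $k=\lceil n/m\rceil$, and the plant has depth $a=\lfloor(n+1)/m\rfloor-3$. For these plants,
\begin{equation*}
n-4m+2\le ma\le h\le n-3/2,
\end{equation*}
and $ma=h=n-2$ when $m=1$.
\end{theorem}

\begin{proof}
\emph{First, we prove the upper bound}:
After a linear change of coordinates and a linear feedback, the linearization consists of $m$ chains, the longest of length $k$. Put integrators in front of the inputs of the shorter chains until all have length $k$. The lengthened plant is control-affine. Rescaling its state and input by $\rho$ replaces $(f,g)$ with $(f(\rho x)/\rho,\,g(\rho x))$. For a small fixed $\rho$, Lemma~\ref{lem:extension} applies with $K$ the unit cube and $b=1$, and \eqref{eq:h} gives the stated $h$.

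Counting the added integrators as part of $Y$, we get a $C\eps$-linearization of the original plant. Replacing $\eps$ with $\eps/C$ does not affect \eqref{eq:upper}. The bound $\norm{\Phi-\Phi_0}_{2\sigma}\le C\delta$ and Cauchy's inequality give conditions (II) and (III) with $\kappa$ constant. They also show that $X(\Kcal)$ contains a fixed neighborhood of $0$.

\emph{Second, we prove the lower bound}:
Apply Lemma~\ref{lem:lower} to each of the $m$ chains and add the lengths.

\emph{Finally, we prove genericity}:
The choice of $a$ gives $a\ge1$ and $n_0:=n-m(a+1)\ge2m-1$. For a generic pair $(f_x(0),g(0))$, the first $n$ columns of $[G_0,G_1,\dots]$ are independent at the zero jet, so $k=\lceil n/m\rceil$. Fix such a pair. At the zero jet, $g_x(0)$ can give $\beta$ any antisymmetric bilinear value. Then $f_{xx}(0)$ can give $Q$ any quadratic value without changing $\beta$. Thus $(g_x(0),f_{xx}(0))\mapsto(\beta,Q)$ is a submersion.

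For a unit vector $p$, form the matrix whose columns are $Q(p)$ and the values of $\beta(p,\cdot)$ on a basis of $p^\perp$, modulo the columns of $G_0,\dots,G_a$. As $(\beta,Q)$ varies, this is an arbitrary $n_0\times m$ matrix. It loses rank in codimension $n_0-m+1\ge m$, while $p$ ranges over a compact set of dimension $m-1$. So the rank condition of Remark~\ref{rem:rank}, which is open, fails only on a semialgebraic set of positive codimension. The inequalities follow from $m\lfloor(n+1)/m\rfloor\ge n-m+2$ and $m\lceil n/m\rceil\le n+m-1$.
\end{proof}

For a plant that is close to a flat model, the domain need not be small. By adding integrators, we may assume that an exact linearization of the model has chains of a common length $k\ge3$, and that its input map does not depend on $v$.

\begin{corollary}
\label{cor:flat}
Let $(X^\flat,Y^\flat,U^\flat)$ be such an analytic $0$-linearization of a model $(f^\flat,g^\flat)$. Fix a compact set $K$ of flat states in its domain, a number $b>0$, and a complex neighborhood of $X^\flat(K)$ on which the model is holomorphic. Every plant that is holomorphic and uniformly close enough to the model on this neighborhood has, for all small $\eps$, an $\eps$-linearization on $\Kcal$ that satisfies \eqref{eq:upper}, with $h$ as in \eqref{eq:h}.
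\end{corollary}

\begin{proof}
Apply the feedback of the model to the plant. By \eqref{eq:closed}, the extended plant is a small holomorphic perturbation of $m$ chains of length $k$ on a complex neighborhood of $K$. Lemma~\ref{lem:extension} gives it a linearization $(X,Y,U)$. For the original plant, use $X^\flat\circ X$, $(Y^\flat\circ X,Y)$ and $U^\flat\circ X$. The residual is multiplied by the bounded Jacobian of $X^\flat$.
\end{proof}

In both constructions, $\partial\Xi/\partial x$ has norm at most a constant $C_\Xi$ that is independent of $\eps$. Indeed, in Lemma~\ref{lem:extension} its only nonzero block is the inverse of a matrix close to the identity. For disturbances $|d|\le\bar d$, matched or not, we set $d_*=C_\Xi(\bar d+\eps)$. The full controller solves \eqref{eq:mpc} every $T$ seconds and applies \eqref{eq:feedback} with $v=v_0+\pi_e(\xi-\xi_{\rm ref})$.

\begin{assumption}
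\label{as:mpc}
The state is measured, the goal satisfies $A\xi_g=0$ and $(\xi_g,0)\in\Hcal$, and \eqref{eq:mpc} is feasible at the initial time.
\end{assumption}

\begin{theorem}
\label{thm:safety}
Use the linearization of Theorem~\ref{thm:main}(i) or Corollary~\ref{cor:flat}, and let Assumption~\ref{as:mpc} hold. Then \eqref{eq:mpc} is feasible at every sample, $x(t)\in\Scal$ and $u(t)\in\Ucal$ at all times, and
\begin{equation*}
\limsup_{t\to\infty}|x(t)-X(\xi_g)|\le C(\bar d+\eps),
\end{equation*}
where $C$ is independent of $\eps$, $q$ and $\bar d$.
\end{theorem}

\begin{proof}
We follow the argument of~\cite{agrawal,mayne}. After a feasible sample, the error lies in $\Dcal$. While $(\xi,v)$ is near $\Kcal$, \eqref{eq:closed} and Lemma~\ref{lem:tube} keep it there. Then \eqref{eq:H} keeps $(\xi,v)$ in $\Ccal\subset\Kcal$. So the constraints hold until the next sample. At that sample, the shifted plan followed by $(\xi_g,0)$ is feasible.

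The optimal cost thus decreases by at least the first stage cost, which forces $(z_0,v_0)\to(\xi_g,0)$. Hence $\xi(t)$ approaches the convex set $\xi_g+\Dcal$. By Cauchy's inequality along complex lines, $X$ is Lipschitz on this set for the norm $\max_j|w_j|/\mu_j$, uniformly in $\eps$. In this norm $\Dcal$ has radius at most $7d_*$.
\end{proof}

\noindent\textbf{Discussion.}
The lower bound cannot be avoided by a better tracker of moderate bandwidth. Suppose that $X$ satisfies Definition~\ref{def:regular}. Suppose also that each plan with constant flat input, starting in a cube of side $\kappa^{-C}$ about $0$, can be followed within $\eps$ for a time $\kappa^{-C}$ by some plant trajectory with $|u|,|\dot u|\le\kappa$. The tracking error has second derivative at most $\kappa^C$. By \eqref{eq:LK}, its first derivative is at most $\kappa^C\sqrt\eps$. The least-squares solution $U$ of $g(X)U=DX-f(X)$ then has residual at most $\kappa^C\sqrt\eps$. Lemma~\ref{lem:lower} does not use $Y$, and the square root changes $\log_2\ell$ by a bounded amount. So Theorem~\ref{thm:main}(ii) also holds with $\eps$ as the radius of the tube.

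The results have limits. The feedback \eqref{eq:feedback} need not be endogenous, and it need not reproduce every trajectory of the plant. We count controller states, and not the work of evaluating $X$, $U$ and $\Xi$. As in~\cite{agrawal}, the set $\Ccal$ need not be convex.

\section{EXAMPLES}

\emph{Ball and beam.} By Example~\ref{ex:ball}, $h=a=2$. The least size of a regular extension is $(2+o(1))\log_2\log(1/\eps)$.

\emph{Cart-pendulum.} With the acceleration of the cart as input, the normalized model is $\ddot z=u$, $\ddot\vartheta=\sin\vartheta-u\cos\vartheta$. Its linearization is controllable. In the coordinates $(z,\vartheta,\dot\vartheta+\dot z\cos\vartheta,\dot z)$ we have $G_0=(0,0,0,1)$, $G_1=(1,-\cos\vartheta,*,0)$, $G_2=(0,-2\dot\vartheta\sin\vartheta,*,0)$ and $Q(1)=(0,0,2\sin\vartheta\cos\vartheta,0)$. Thus $\Delta=\pm4\dot\vartheta\sin^2\vartheta\cos\vartheta$, and the factor is again exactly $2$.

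\emph{Two inputs that do not commute.} Take two chains of length $k\ge3$, with states $x_1,\dots,x_k$ and $\tilde x_1,\dots,\tilde x_k$ and inputs $\dot x_k=u$, $\dot{\tilde x}_k=\tilde u$. Replace their first equations with
\begin{equation*}
\dot x_1=x_2+x_k^2+\tilde x_k^2,\qquad\dot{\tilde x}_1=\tilde x_2+x_k\tilde u.
\end{equation*}
At the zero jet, $G_0,\dots,G_{k-2}$ span all coordinate directions except $x_1$ and $\tilde x_1$. For $p\ne0$, the vectors $\beta(p,\cdot)$ span the direction $\tilde x_1$, and the $x_1$ component of $Q(p)$ is $2\norm{p}_2^2$. By Remark~\ref{rem:rank}, the plant has depth $k-2$. The factor lies between $n-4$ and $n-5/2$.

\section{CONCLUSIONS}

Near an equilibrium with controllable linearization, or near a flat model, an analytic plant can use a linear planner with an arbitrarily small model error. The number of added states grows only as $\log\log(1/\eps)$, and the guarantees of recursive feasibility and safety are retained. For generic plants with $n\ge4m-1$, this growth is necessary for regular designs. We determined its coefficient exactly for one input, and to within $3m$ for $m$ inputs. The exact coefficient for $m\ge2$, and lower bounds for generic plants with $n<4m-1$, are not settled here. Our estimates are asymptotic, and the construction has not been tested numerically.

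\end{document}
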